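# Sharp Bounds on Survival Disparities without a Copula Family

Claude

*Autonomous unpublished manuscript*

## Abstract

When censoring is informative, survival disparities are commonly assessed by choosing a copula family, fixing Kendall's τ, and applying the resulting copula to every group. We determine what such an analysis identifies once the family is removed. Our approach has three steps: (1) replacing the unknown copula by a kernel in which τ is linear and the copula-graphic construction is a scalar differential equation; (2) characterizing all compatible survival curves, for any finite number of groups; (3) deriving explicit sharp bounds on the survival difference between two groups, for every τ in (−1, 1). For τ ≥ 0, the sign of a disparity is governed by two observable curves. If they do not cross, no shared copula can reverse it. If they cross, a reversal is possible exactly when τ is below one minus four times the area between them up to the first crossing. When three quarters of each group remain at risk, all τ in [0, 15/16] give the same bounds. Finally, if one copula is shared by all covariate strata, deciding whether an indirect effect can be positive is NP-hard.

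## 1 Introduction

Many questions about fairness concern the time until an event, such as readmission to hospital, rearrest, or default on a loan. Follow-up often ends for a reason related to that event. The survival curve is then not identified [15], and the assumption-free bounds [11] are often too wide to say which group is worse off.

The usual remedy is to specify the copula of the event and censoring times [13, 16]. Plečko [12] uses it to split survival disparities into direct, indirect and spurious effects. That analysis makes three assumptions: the populations being compared share a copula, its Kendall's τ has a given value, and it belongs to a chosen Archimedean family. Only τ is varied, and relaxing the family is left as future work. The practice has a long history, since simulations in [16] suggested that the strength of dependence matters much more than its form.

We ask which conclusions follow from the first two assumptions alone.

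**Example 1 (Readmission Disparities).** Two hypothetical groups are followed for readmission, which is censored by death. Cause-specific hazards are constant. By time $t$, 20% of group 0 have been readmitted and 20% have died first. In group 1 the figures are 18% and 42%.

Every Clayton or Gumbel copula with $\tau\ge0$ gives $S_1(t)<S_0(t)$. Yet for each $\tau\in[0,0.94)$ some shared copula with a positive density reverses the inequality, and for $\tau\ge0.94$ none does. If the figures for group 1 are instead 24% and 36%, then every shared copula gives $S_1(t)\le S_0(t)-0.04$.

The paper makes four contributions.

1. We reduce the copula-graphic problem to a scalar equation (Thm. 1) and obtain the joint identified set of the survival curves (Thm. 2).
2. Our main result gives sharp bounds on a survival disparity over all shared copulas with a given τ (Thm. 3).
3. We derive a necessary and sufficient condition for sign identification, a range in which τ carries no information, and confidence bounds (Cors. 2–3, Prop. 1).
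4. We prove that the corresponding problem for a copula shared by all covariate strata is NP-hard (Thm. 4).

### 1.1 Related Work

Zheng and Klein [16] identify the margins from a known copula, and Rivest and Wells [13] give an explicit formula in the Archimedean case. Klein and Moeschberger [9] bound survival over a range of τ within one family. Honoré and Lleras-Muney [6] obtain bounds under parametric covariate effects.

The closest works are Bond and Shaw [3] and Lo and Wilke [10], which also assume an unknown copula that does not vary with the covariates. The former bounds covariate-time transformations, and the latter gives conditions under which the sign of a covariate effect is identified. To our knowledge, the sharp set for the survival difference in this model was not known, with or without a constraint on τ.

Recent work identifies Archimedean copulas from exclusion restrictions, within a parametric family [1] or nonparametrically [14]. For Archimedean copulas, the necessity part of our Cor. 1 follows from [14, Lemma 1]. That paper also notes that τ depends on a part of the copula which finite follow-up leaves free.

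Our kernels are the *insertion measures* of Kenyon, Král', Radin and Winkler [8, §§5–6], introduced for limits of permutations. The recovery of a copula from its kernel and the linearity of concordance in the kernel come from that work. The link to censored data and the bounds are our contribution.

### 1.2 Preliminaries

Consider finitely many populations $g$, each with an event time $T_g$ and a censoring time $C_g$. Fix a horizon $t$. For $s\in[0,t]$, the data identify
$$F_g(s)=P(T_g\le s,\ T_g\le C_g),\qquad A_g(s)=P(T_g>s,\ C_g>s).$$
We assume that both are continuous, that $F_g$ is strictly increasing, and that $F_g(0)=0$, $A_g(0)=1$ and $A_g(t)>0$. Write $N_g=F_g(t)$ and $\pi_g=A_g(t)$.

A *compatible model* consists of one copula $\mathcal C$ and laws
$$P(T_g>s,\ C_g>c)=\mathcal C(S_g(s),G_g(c))$$
that reproduce every $F_g$ and $A_g$, with $S_g$ continuous and $P(T_g=C_g\le t)=0$. The copula is otherwise arbitrary. Its Kendall's τ is $4E[\mathcal C(U,V)]-1$, where $(U,V)\sim\mathcal C$.

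In [12], $X$ is the protected attribute, $Z$ the confounders and $W$ the mediators. The copula is imposed in one of two ways.

- *Route I.* The populations are the strata $(x,z,w)$. Each causal effect is a weighted sum of the $S_g(t)$.
- *Route II.* The populations are the laws of $(T,C)_{x_y,W_{x_w}}$ given $X=x_z$, whose $F_g$ and $A_g$ are identified under the Standard Fairness Model. The total variation and the direct, indirect and spurious effects each have the form
$$\Delta=S_1(t)-S_0(t)$$
for two such populations, labeled 0 and 1.

## 2 Survival Disparities – Unknown Copula

We first change coordinates for the data and for the copula. Proofs are deferred to the appendices.

**Step 1: Risk Curves.** Define the *risk curve* $\rho_g$ on $[0,N_g]$ by
$$\rho_g\big(N_g-F_g(s)\big)=A_g(s).$$
Thus $\rho_g(r)$ is the proportion at risk when a mass $r$ of events remains to be observed before $t$. We have $\rho_g(0)=\pi_g$ and $\rho_g(N_g)=1$. Since $A_g+F_g$ is nonincreasing, $\rho_g(r)-r$ is nondecreasing. Extend $\rho_g$ continuously to $\mathbb R$ with slope one.

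**Step 2: Kernels.** A *kernel* is a measurable family of laws $\nu_u$ on $[0,u]$, $0<u\le1$. We denote it by its distribution functions $\kappa(u,y)=\nu_u((-\infty,y])$. If $U$ is uniform and $Y\mid U\sim\nu_U$, put
$$\tau(\kappa)=4E[Y]-1=1-4\int_0^1\!\!\int_0^u\kappa(u,y)\,dy\,du. \tag{1}$$
The kernel of a copula is obtained from $Y=\mathcal C(U,V)$. A kernel is *regular* if, for some $\varepsilon>0$, every $\nu_u$ has a density between $\varepsilon/u$ and $1/(\varepsilon u)$ on $[0,u]$.

The *trajectory* of population $g$ is the absolutely continuous function $r_g$ on $[0,1]$ with
$$r_g(1)=N_g,\qquad \kappa(u,y_g(u)-)\le r_g'(u)\le\kappa(u,y_g(u))\quad\text{a.e.}, \tag{2}$$
where $y_g=\rho_g\circ r_g$ is its *height*. It exists and is unique by Lemma A.1.

**Theorem 1 (Kernel Reduction).**

(a) *In every compatible model, the kernel of the copula has the same τ, and*
$$r_g(S_g(s))=N_g-F_g(s)\qquad\text{for all } g \text{ and } s\in[0,t]. \tag{3}$$

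(b) *Conversely, let κ be an atomless kernel. Suppose that continuous, strictly decreasing functions $S_g$ with $S_g(0)=1$ satisfy (3). Then they are the survival curves of a compatible model with Kendall's τ equal to $\tau(\kappa)$.*

(c) *If κ is regular, such $S_g$ exist and are unique, and the copula has a positive density.*

All populations are thus driven by one function κ. At a given survival level $u$, a population with more individuals at risk has at least as large a slope. Essentially nothing else is implied by a shared copula, as the next result shows.

Call continuous curves $S_g$ *candidates* if $S_g(0)=1$, $S_g\ge A_g$, and $S_g+F_g$ is nonincreasing. These conditions are plainly necessary. For $u\in[S_g(t),1]$ put
$$y_g(u)=A_g(S_g^{-1}(u)),\qquad p_g(u)=-\frac{d}{du}F_g(S_g^{-1}(u)).$$

**Theorem 2 (Identified Set of Survival Curves).** *Candidate curves arise from a compatible model if and only if, for almost every $u$, the points*
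$$(0,0),\qquad (u,1),\qquad (y_g(u),p_g(u))\ \text{ for all } g \text{ with } S_g(t)\le u$$
*lie on the graph of a nondecreasing function. In that case let $\kappa^-(u,\cdot)$ and $\kappa^+(u,\cdot)$ be the smallest and largest such functions on $[0,u]$. The attainable values of τ form an interval with endpoints $1-4\int_0^1\int_0^u\kappa^\pm\,dy\,du$.*

In particular, the hypothesis of no disparity can be refuted without knowing the copula.

**Corollary 1 (No Disparity).** *Let $F_g$ and $A_g$ be absolutely continuous. A compatible model in which all $S_g$ coincide on $[0,t]$ exists if and only if, for almost every $s$ and all $g,g'$,*
$$A_g(s)\le A_{g'}(s)\ \Longrightarrow\ F_g'(s)\le F_{g'}'(s).$$

### 2.1 Sharp Bounds under a Population-Level Copula

We now determine how large Δ can be. For a real number $d$, put $e=\max(-d,0)$ and define the first crossing
$$c=\inf\{r\in[0,N_1]:\ \rho_1(r)>\rho_0(r-e)\}. \tag{4}$$
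Call $d$ *admissible* if this set is nonempty and $d<1-N_1-\pi_0$. The last quantity is the assumption-free upper bound [11]. For admissible $d$, define
$$J(d)=\int_0^{N_1}\Big[\max\big\{\rho_1(r),\ \pi_0+d+r,\ \rho_0(r-e)\mathbf 1(r<c)\big\}-\rho_1(r)\Big]dr, \tag{5}$$
$$K(d)=\pi_0\,(N_1-N_0+d)^+ +\big(\rho_0(c-e)-\pi_0\big)^+(N_1-N_0-e)^+. \tag{6}$$
These measure the discordance and the concordance needed for a disparity larger than $d$. Set
$$\overline\Delta(\tau)=\sup\{d\text{ admissible}:\ 4K(d)-1<\tau<1-4J(d)\}. \tag{7}$$
Let $\underline\Delta(\tau)$ be minus the same expression with the labels 0 and 1 exchanged.

**Theorem 3 (Sharp Disparity Bounds).** *Let $\tau\in(-1,1)$. Over all compatible models with this τ, the values of Δ form a nonempty interval with endpoints $\underline\Delta(\tau)$ and $\overline\Delta(\tau)$. Every interior value is attained by a copula with a positive density. The endpoints are unchanged if further populations are required to share the copula.*

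At $d=0$ the formulas simplify.

**Corollary 2 (Sign of the Disparity).** *If $\rho_1\le\rho_0$ on $[0,N_1]$, then $\Delta\le0$ in every compatible model. Otherwise, let $c$ be given by (4) with $e=0$, and put*
$$\tau^*=1-4\int_0^c\big(\rho_0(r)-\rho_1(r)\big)\,dr.$$
*For $\tau\in[0,1)$, a compatible model with this τ and with $\Delta>0$ exists if and only if $\tau<\tau^*$.*

The next result separates the information in τ from the information in sharing a copula. Put
$$\beta=1-\min(\pi_0,\pi_1),\qquad D=\max_{0\le r\le N_1}\big\{\rho_0^{-1}(\rho_1(r))-r\big\}.$$

**Corollary 3 (Uninformative Range of τ).** *If $4\beta-1\le\tau\le1-\beta^2$, then*
$$\overline\Delta(\tau)=\begin{cases}D,& D\le0,\\ 1-N_1-\pi_0,& D>0.\end{cases}$$
*This is also the sharp upper bound when τ is unrestricted. If $\pi_0,\pi_1\ge3/4$, the range contains $[0,15/16]$.*

In this range, a shared copula either rules out $\Delta>0$ or leaves the assumption-free upper bound unchanged.

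**Confidence Bounds.** The envelope in [12, App. D.1] is obtained by sampling curves inside confidence bands. Risk curves allow an envelope with guaranteed coverage.

**Proposition 1 (Uncertainty Envelope).** *Let estimates $\hat F_g,\hat A_g$ satisfy the assumptions of Sec. 1.2, with $\hat A_g+\hat F_g$ nonincreasing, and let $3\varepsilon<\min(\hat N_1,\hat\pi_0)$. Compute (7) from the risk curves $\hat\rho_1(r+3\varepsilon)$ on $[0,\hat N_1-3\varepsilon]$ and $\hat\rho_0(r-3\varepsilon)$ on $[0,\hat N_0+3\varepsilon]$. On the event that all four estimates have uniform error at most $\varepsilon$, the result is at least $\overline\Delta(\tau)$ for every $\tau\in(-1,1)$.*

### 2.2 Sharp Bounds under a Conditional Copula

Suppose first that the copula is shared by $x_0$ and $x_1$ within each of finitely many strata $(z,w)$, but may vary between them. The direct effect is
$$\sum_{z,w}P(z,w\mid x_0)\big[S(t\mid x_1,z,w)-S(t\mid x_0,z,w)\big].$$
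The models in different strata can be chosen separately. Hence the sharp bounds are the same weighted averages of the bounds in Thm. 3.

Route I uses one copula for all strata, and the problem then becomes hard.

**Theorem 4 (Hardness of Route I).** *Fix $\tau\in(-1,1)$. Given a finite mediator, rational probabilities $P(w\mid x)$ and piecewise linear rational data $(F_g,A_g)$, it is NP-hard to decide whether some compatible model with this τ has a positive indirect effect*
$$\sum_w\big[P(w\mid x_0)-P(w\mid x_1)\big]S(t\mid x_1,w).$$
*The same holds when τ is unrestricted.*

## 3 Case Study – Constant Hazards

We return to Example 1. The risk curves are
$$\rho_0(r)=0.6+2r\ \text{ on }[0,0.2],\qquad \rho_1(r)=0.4+\tfrac{10}{3}r\ \text{ on }[0,0.18].$$
They cross at $c=0.15$ and enclose an area of $0.015$, so $\tau^*=0.94$.

For an Archimedean generator φ, the formula $\varphi(S_g(t))=-\int_0^t\varphi'(A_g)\,dF_g$ of [13] gives $\varphi(S_0(t))=0.5\,\varphi(0.6)$ and $\varphi(S_1(t))=0.3\,\varphi(0.4)$. Thus $\Delta<0$ exactly when $\varphi(0.4)/\varphi(0.6)>5/3$. Clayton and Gumbel generators with $\tau\ge0$ are convex functions of $-\log u$ that vanish at zero. Their ratio is therefore at least $\log0.4/\log0.6>5/3$.

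At the three values of τ used in [12], we obtain the following values of Δ.

| τ | Clayton | Gumbel | Sharp bounds |
|---|---|---|---|
| 0.1 | −0.024 | −0.027 | [−0.40, 0.22] |
| 0.5 | −0.104 | −0.091 | [−0.40, 0.22] |
| 0.8 | −0.188 | −0.154 | [−0.40, 0.22] |

The two families agree on the sign at every τ, although the data and τ do not determine it.

In the second scenario, $\rho_1(r)=0.4+2.5r$ on $[0,0.24]$ and $D=-0.04$. The assumption-free bounds are $[-0.40,0.16]$. The sharp bounds at all three values of τ are $[-0.40,-0.04]$, so the shared copula alone establishes the disparity.

**Limitations & Future Work.** Sharpness in Route II refers to the information that route uses, namely the population-level functions $F_g$ and $A_g$. Counterfactual populations built from the same strata obey further constraints, which may narrow the bounds. We assume continuous data without ties. We also do not solve the problem for intermediate classes, such as all Archimedean copulas with a given τ. Cor. 3 suggests that useful sensitivity parameters for short follow-up should constrain κ near the observed heights, rather than only its integral.

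# Technical Appendices

## A Proofs for the Kernel Reduction

We write $\delta_y$ for the point mass at $y$, and repeatedly use an elementary fact.

**(B)** *Suppose a continuous function on a compact interval is nondecreasing on each subinterval where it is positive. Once positive, it stays positive to the right. In particular, if it is nonpositive at the right endpoint, it is nonpositive throughout.*

Convergence of kernels means weak convergence of $\nu_u$ for almost every $u$.

**Lemma A.1.** *Let $\rho:\mathbb R\to\mathbb R$ be continuous, with $\rho(r)-r$ nondecreasing and $\rho(N)=1$.*

(a) *Every kernel has a trajectory, and its height satisfies $y(u)\le u$. Solutions of (2) are unique on every interval $[u_0,1]$.*

(b) *If $\kappa\le\tilde\kappa$, then $r\ge\tilde r$.*

(c) *If kernels converge, their trajectories converge uniformly.*

(d) *Every kernel is a limit of regular kernels. If $|\tau(\kappa)|<1$, these can be chosen with the same τ.*

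*Proof.* Where $\tilde r>r$, we have $r'\le\kappa(u,y)\le\tilde\kappa(u,\tilde y-)\le\tilde r'$. Applying (B) to $\tilde r-r$ proves (b) and uniqueness. The function $\rho^{-1}$ is 1-Lipschitz, and $r'=1$ where $y(u)>u$. Applying (B) to $r-\rho^{-1}$ gives $y(u)\le u$.

For (c), trajectories are 1-Lipschitz, so every subsequence has a further subsequence converging uniformly to some $r$. Along it, the portmanteau theorem [2] gives, for almost every $u$,
$$\kappa(u,y-)\le\liminf\kappa^n(u,y^n-),\qquad \limsup\kappa^n(u,y^n)\le\kappa(u,y).$$
Integrating over intervals and using Fatou's lemma shows that $r$ solves (2). Uniqueness gives convergence of the whole sequence.

For (d), let $R$ be an independent uniform variable. Replace $Y$ by $(1-\varepsilon)Y+\varepsilon UR$ with probability $1-\varepsilon$, and by $UR$ otherwise. The new kernel is regular, converges to κ as $\varepsilon\to0$, and has Kendall's τ equal to $(1-\varepsilon)^2\tau(\kappa)$. Applied to $\delta_0$ and $\delta_u$, this construction gives regular kernels with τ arbitrarily near $-1$ and $1$. Mixing with one of these, with vanishing weight, restores the value $\tau(\kappa)$.

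For an atomless kernel, (2) is an equation whose right side is bounded, measurable in $u$ and continuous in $r$. It has a solution by Carathéodory's theorem [4]. Existence in general follows from (d) and the argument for (c). ∎

By uniqueness, the part of a trajectory with $r\ge0$ does not depend on how ρ is extended to negative arguments.

**Proof of Theorem 1.** We omit the index $g$.

(a) Realize the model with $(U,V)\sim\mathcal C$ and
$$T=\inf\{s:S(s)\le U\},\qquad C=\inf\{s:G(s)\le V\}. \tag{8}$$
Since $S+F$ is nonincreasing, $S$ is strictly decreasing on $[0,t]$. For $u=S(s)$, put $v(u)=G(s)$ and $p(u)=P(V<v(u)\mid U=u)$. As there are no ties, $F(s)=\int_{S(s)}^1p(u)\,du$.

Let $Y=\mathcal C(U,V)$. Given $U=u$, the identity $\mathcal C(u,v(u))=A(s)$ yields
$$Y<A(s)\ \Longrightarrow\ V<v(u)\ \Longrightarrow\ Y\le A(s).$$
Hence $u\mapsto N-F(S^{-1}(u))$ solves (2) on $[S(t),1]$, and (3) follows by uniqueness. The two values of τ agree by definition.

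(b) Let $\mathcal C(\cdot,v)$ solve $f'=\kappa(u,f)$ with $f(1)=v$, as in [8]. Solutions exist by Carathéodory's theorem. By (B), they are unique and nondecreasing in $v$. The solutions for $v=0$ and $v=1$ are $0$ and $u$, so $\mathcal C$ has the boundary values of a copula. It is 2-increasing because $\partial_u\mathcal C=\kappa(u,\mathcal C)$ is nondecreasing in $v$.

The conditional distribution function of $V$ given $U=u$ is the continuous function $\kappa(u,\mathcal C(u,\cdot))$. Consequently the kernel of $\mathcal C$ is κ.

By (3) and Lemma A.1(a), $A(s)=y(S(s))\le S(s)$. We may therefore define
$$G(s)=\min\{v:\mathcal C(S(s),v)\ge A(s)\},$$
so that $\mathcal C(S(s),G(s))=A(s)$ and $G(0)=1$.

To see that $G$ is nonincreasing, fix $v=G(s)$. The function $r(u)-\rho^{-1}(\mathcal C(u,v))$ vanishes at $S(s)$. Where it is positive, its derivative is at least $\kappa(u,y(u))-\kappa(u,\mathcal C(u,v))\ge0$. By (B), $\mathcal C(u,v)\ge y(u)$ for $u\le S(s)$, and hence $G(s')\le v$ for $s'\ge s$. Right-continuity of $G$ follows from its minimality and the continuity of $\mathcal C$, $S$ and $A$.

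Extend $S$ and $G$ continuously beyond $t$ to survival functions, and define $(T,C)$ by (8). Then $P(T>s,C>s)=A(s)$. By continuity, also $\mathcal C(S(s),G(s-))=A(s)$. Given $U=u=S(s)$, the events $C>s$ and $C\ge s$ therefore both have probability $\kappa(u,y(u))=r'(u)$, for almost every $u$. So there are no ties, and the cumulative incidence is $\int_{S(s)}^1r'=F(s)$.

(c) For a regular kernel, $r$ is strictly increasing wherever $y>0$. Also $r(0)<0$, since $y(0)\le0<\pi$. Thus (3) defines a unique continuous, strictly decreasing $S$.

For $v<v'$, the difference $f(u)=\mathcal C(u,v')-\mathcal C(u,v)$ satisfies $\varepsilon f/u\le f'\le f/(\varepsilon u)$. Hence $u^{1/\varepsilon}(v'-v)\le f(u)\le v'-v$. Since $f'(u)=P(v<V\le v'\mid U=u)$, the conditional law of $V$ has a positive density. ∎

**Proof of Theorem 2.** In a compatible model, Thm. 1(a) gives
$$\kappa(u,y_g-)\le p_g\le\kappa(u,y_g)\quad\text{a.e.} \tag{9}$$
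This orders points with distinct first coordinates. To handle equal first coordinates, we use two facts, valid for almost every $u$.

First, the conditional law of $V$ has no atom at $1$ or at $v_g(u)$. Indeed, $V=G_g(T_g)$ implies that either $T_g=C_g$ or $V$ is one of the countably many values at which $G_g$ is flat.

Second, this law gives no mass to an open interval on which $\mathcal C(u,\cdot)$ is constant. It suffices to consider rational $v<v'$. The difference $\mathcal C(u,v')-\mathcal C(u,v)$ is the integral over $[0,u]$ of $P(v<V\le v'\mid U=\cdot)$, so the integrand vanishes almost everywhere on the set where the difference is zero.

These facts show that $y_g=y_{g'}$ implies $p_g=p_{g'}$, and that $y_g=u$ implies $p_g=1$. The condition is therefore necessary. By (9), $\kappa^-\le\kappa\le\kappa^+$ almost everywhere, which bounds τ.

Conversely, join consecutive distinct points $(y,p)$ and $(y',p')$ by
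$$\kappa_\alpha\big(u,\ y+\theta(y'-y)\big)=p+\theta^\alpha(p'-p),\qquad 0\le\theta\le1.$$
For each $\alpha>0$ this is an atomless kernel. The 1-Lipschitz function $N_g-F_g\circ S_g^{-1}$ solves (2) for it, so Thm. 1(b) applies. Finally, $\tau(\kappa_\alpha)$ is continuous in α and tends to the stated endpoints as $\alpha\to0$ and $\alpha\to\infty$. ∎

**Proof of Corollary 1.** If all curves equal $S$, then $dF_g=-p_g(S)\,dS$. By Thm. 2, $dF_g\le dF_{g'}$ on $\{A_g\le A_{g'}\}$.

Conversely, put $S(s)=1-\int_0^s\max_gF_g'$. Almost everywhere, a population maximizing $A_g$ also maximizes $F_g'$. Since $A_g'\le-F_g'$, we get $(\max_gA_g)'\le S'$, and so $S\ge\max_gA_g$. The values $p_g=F_g'/\max_{g'}F_{g'}'$ are ordered as required, and equal one where $A_g=S$. Thm. 2 applies. ∎

## B Proofs for the Sharp Bounds

We first prove validity, then construct extremal kernels, and finally regularize them.

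**Lemma B.1 (Validity).** *If a compatible model with $\tau\in(-1,1)$ has $\Delta>d$, then $d$ is admissible and $4K(d)-1<\tau<1-4J(d)$.*

*Proof.* Let $u_1:[0,N_1]\to[S_1(t),1]$ be the inverse of $r_1$, which exists by (3). Since $r_1$ is 1-Lipschitz and $S_0(t)\ge\pi_0$,
$$\pi_0+d+r<S_1(t)+r\le u_1(r)\le1-N_1+r. \tag{10}$$
In particular $d<1-N_1-\pi_0$. The height bound also gives $u_1\ge\rho_1$.

*The gap persists until the curves cross.* Suppose $e\le q\le N_1$ and $\rho_1(r)\le\rho_0(r-e)$ on $[0,q]$. Consider $r_0-r_1+e$ on $[u_1(e),u_1(q)]$. It is positive at the left endpoint, because $u_1(e)\ge S_1(t)+e>S_0(t)$. Where it is positive,
$$y_1\le\rho_0(r_1-e)<y_0,$$
so $r_1'\le r_0'$. By (B),
$$r_0(u_1(r))>r-e\qquad\text{for } e\le r\le q. \tag{11}$$
If the set in (4) were empty, then $1\le\rho_0(N_1-e)$, so $N_1-e\ge N_0$. But (11) with $r=q=N_1$ would give $N_0>N_1-e$. Hence $d$ is admissible, and (11) holds with $q=c$ whenever $c>e$.

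*Discordance.* For $e\le r<c$, (11) gives $u_1(r)\ge y_0(u_1(r))>\rho_0(r-e)$. For $r<e$, we have $\rho_0(r-e)=\pi_0+d+r$, and (10) applies. Thus $u_1$ dominates the maximum in (5). By (1) and (2),
$$\frac{1-\tau}{4}\ge\int_{S_1(t)}^1(u-y_1(u))\,r_1'(u)\,du=\int_0^{N_1}(u_1-\rho_1)\,dr\ge J(d).$$
If $\pi_0+d\ge\pi_1$, the last inequality is strict, by (10) near $r=0$. Otherwise $c=0$ and $J(d)=0<(1-\tau)/4$.

*Concordance.* Similarly,
$$\frac{1+\tau}{4}=E[Y]\ge\int_{S_0(t)}^1y_0(u)\,(1-r_0'(u))\,du.$$
On this interval $y_0\ge\pi_0$, and the integral of $1-r_0'$ equals
$$1-S_0(t)-N_0>N_1-N_0+d.$$
If $c>e$, then (11) gives $y_0>\rho_0(c-e)$ on the subinterval $[u_1(c),1]$. By (10) and (11), the integral of $1-r_0'$ over this subinterval is
$$1-u_1(c)-N_0+r_0(u_1(c))\ge N_1-N_0-e.$$
If $c\le e$, the second term of (6) vanishes. In both cases $(1+\tau)/4\ge K(d)$, strictly if $N_1-N_0+d\ge0$. Otherwise $K(d)=0<(1+\tau)/4$. ∎

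**Lemma B.2 (Extremal Kernels).** *Let $d\le1-N_1-\pi_0$. Suppose there is a least $c\in[0,N_1]$ with $\rho_1(c)\ge\rho_0(c-e)$, and define $J^\circ,K^\circ$ by (5)–(6) with this $c$. For every $\tau\in[4K^\circ-1,\,1-4J^\circ]$, there are a kernel with this τ and levels $b_0,b_1\in(0,1]$ such that*
$$b_1-b_0\ge d,\qquad r_1(b_1)\le0\le r_0(b_0). \tag{12}$$

*Proof.* We first note that
$$c\le e\le N_1\ \Longrightarrow\ \rho_1(e)\ge\rho_1(c)+e-c\ge\rho_0(c-e)+e-c=\pi_0. \tag{13}$$

*First family.* For $a\in[\pi_0+d,\,1-N_1]$, define
$$\ell(r)=\max\{\rho_1(r),\ a+r,\ \rho_0(r-e)\mathbf 1(r<c)\},\qquad 0\le r\le N_1.$$
If $c>0$, the first and third curves meet at $c$. Hence ℓ is continuous, $\ell(r)-r$ is nondecreasing, and $\ell(N_1)=1$. Let $h=\ell^{-1}$, extended by zero below $\ell(0)$. It is 1-Lipschitz. Take
$$\nu_u=h'(u)\,\delta_{\rho_1(h(u))}+(1-h'(u))\,\delta_u.$$
Then $h$ solves (2) for population 1 on $[\ell(0),1]$. So $r_1(b_1)=0$ for $b_1=\ell(0)\ge a$. Moreover,
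$$\tau=1-4\int_0^{N_1}(\ell-\rho_1)\,dr. \tag{14}$$

On $[b_1,1]$, we have $r_0'=0$ wherever $y_0<\rho_1\circ h$. Since $\rho_1\circ h$ is nondecreasing, (B) gives
$$y_0(\ell(r))\ge\rho_1(r),\qquad 0\le r\le N_1. \tag{15}$$
We claim that
$$r_0(\ell(e))\ge0\qquad\text{if } e\le N_1. \tag{16}$$
For $c\le e$, this follows from (13) and (15). For $c>e$, consider $h-e-r_0$ on $[\ell(e),\ell(c)]$. It is nonpositive at $\ell(c)$, by (15). Where it is positive, $y_0<\rho_0(h-e)\le u$, so $r_0'\le h'$. Now (B) gives (16).

It remains to choose $b_0$.

- If $d\ge0$, take $b_0=\pi_0\le b_1-d$. On $(b_0,b_1)$ the kernel is $\delta_u$, so $r_0'=0$ wherever $r_0<0$. By (16) and (B), $r_0(b_0)\ge0$.
- If $d<0$, take $b_0=\min(1,b_1+e)$. The case $b_0=1$ is trivial. Otherwise put $q=h(b_0)\le e$. If $q=e$, use (16). If $q<e$, then $\rho_0(q-e)\le a+q<b_0$, so $b_0=\ell(q)=\rho_1(q)$. By (15), $y_0(b_0)\ge b_0\ge a+e\ge\pi_0$.

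Thus (12) holds for every $a$. The value (14) is continuous in $a$ and equals $1-4J^\circ$ at $a=\pi_0+d$.

*Second family.* Now fix $a=1-N_1$, and call the resulting kernel $\kappa^A$. Here $\ell(r)=a+r$ and $b_1=a$. The kernel is a point mass at $\rho_1(u-a)$ for $u>a$, and at $u$ for $u<a$. Put
$$m=(N_1-N_0-e)^+,\quad m'=(N_1-N_0+d)^+-m,\quad q=\max(c,e),\quad y^*=\rho_0(q-e),$$
$$I=(a+q,\ a+q+m),\qquad I'=(a-d,\ a-d+m').$$
Let $\kappa^B$ be a point mass at $y^*$ on $I$, at $\pi_0$ on $I'$, and at $0$ elsewhere.

If $m>0$, the right endpoint of $I$ is $1-N_0+q-e$. This is at most 1, because $\rho_0(c-e)\le1$. Also $y^*\le\rho_1(q)$, by the choice of $c$ or by (13). If $m'>0$, then $d>0$, the right endpoint of $I'$ is $1-N_0-m$, and $I'\subset[\pi_0,a]$. The atom of $\kappa^B$ therefore never exceeds that of $\kappa^A$. So $\kappa^B$ is a kernel and $\kappa^B\ge\kappa^A$.

Put $b_0=1-N_0-m-m'=\min(1-N_0,\,a-d)\ge\pi_0$. On $[b_0,1]$, the trajectory of population 0 under $\kappa^B$ is
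$$r_0(u)=N_0-\big|[u,1]\setminus(I\cup I')\big|,$$
where $|\cdot|$ is Lebesgue measure. Indeed, its height equals the atom on $I$ and $I'$, and is positive elsewhere. Thus $r_0(b_0)=0$. Also $E[Y]=my^*+m'\pi_0=K^\circ$.

Every mixture of $\kappa^A$ and $\kappa^B$ lies between them. By Lemma A.1(b), it has $r_1(a)\le0\le r_0(b_0)$, which is (12). Since τ is affine in the kernel, the two families together cover the stated interval. ∎

**Proof of Theorem 3.** Lemma B.1, applied to every $d<\Delta$, gives $\Delta\le\overline\Delta(\tau)$. Conversely, fix $d$ in the set in (7). We find regular kernels with the given τ along which $\liminf\Delta\ge d$.

*Creating a margin.* For small $\eta>0$, replace $\rho_0$ by the risk curve $\rho_0(\cdot+\eta)$ on $[0,N_0-\eta]$, extended with slope one. This curve exceeds $\rho_0$ everywhere and tends to it uniformly as $\eta\to0$. Every weak crossing for the new curve belongs to the set in (4), and each point of that set is a weak crossing for small η.

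Hence Lemma B.2 applies for small η. Its crossing point tends to $c$, and $J^\circ\to J(d)$ and $K^\circ\to K(d)$. Fix η so small that the lemma covers all $\tau'$ in a neighborhood of τ. Adding η to the modified trajectory gives the original one on $[b_0,1]$. So for each such $\tau'$ there is a kernel with
$$b_1-b_0\ge d,\qquad r_1(b_1)\le0,\qquad r_0(b_0)\ge\eta.$$

*Making both inequalities strict.* Choose $\gamma\in(0,\eta)$ so that $\tau'=(\tau+\gamma)/(1-\gamma)$ lies in that neighborhood. Replace the kernel for $\tau'$ by $(1-\gamma)\nu_u+\gamma\delta_0$, whose Kendall's τ is exactly τ. Denote its trajectories by $r_g^\gamma$.

Lemma A.1(b) gives $r_1^\gamma(b_1)\le0$. The slope of $r_1^\gamma$ is at least γ at positive heights, so $r_1^\gamma(u)<0$ for all $u<b_1$. Where $r_0^\gamma<r_0$, we have $(r_0^\gamma)'\le r_0'+\gamma$. Applying (B) to $r_0-\gamma(1-u)-r_0^\gamma$ gives $r_0^\gamma(b_0)\ge\eta-\gamma>0$.

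*Regularizing.* Approximate this kernel by regular kernels with the same τ. By Thm. 1, each yields a compatible model for all the populations, in which $S_g(t)$ is the unique zero of $r_g$. By Lemma A.1(c), $\liminf S_1(t)\ge b_1$ and $\limsup S_0(t)\le b_0$.

Thus the supremum of Δ over regular kernels with this τ is $\overline\Delta(\tau)$. By symmetry, the infimum is $\underline\Delta(\tau)$. These kernels form a nonempty convex set. By Lemma A.1(c) and the uniqueness of the zeros, Δ is continuous along its segments. Every intermediate value is therefore attained. ∎

**Proof of Corollary 2.** The first assertion is Lemma B.1 with $d=0$. Suppose instead that $\rho_1(r)>\rho_0(r)$ for some $r\in[0,N_1]$. Then $\pi_0+r<1-N_1+r$, so $0$ is admissible. Also $c<N_0$.

For $r\ge c$ we have $\rho_1(r)\ge\rho_0(c)+r-c\ge\pi_0+r$. Hence $J(0)=\int_0^c(\rho_0-\rho_1)$. Next,
$$\rho_0(c)\le\rho_1(c)\le1-N_1+c<1-(N_1-N_0),$$
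so $K(0)=\rho_0(c)(N_1-N_0)^+<1/4$.

By Lemma B.1, $\Delta>0$ requires $\tau<\tau^*$. If $0\le\tau<\tau^*$, both inequalities in (7) hold at $d=0$. On $d\ge0$, the point $c$ is constant and $J,K$ are continuous. So they also hold for some admissible $d>0$, and Thm. 3 applies. ∎

**Proof of Corollary 3.** For admissible $d$, the integrand in (5) is at most $1-N_1+r-\rho_1(r)$. This function is continuous and nonincreasing, and runs from $1-N_1-\pi_1$ to $0$. Since $N_1(1-N_1-\pi_1)\le\beta^2/4$, we get $J(d)<\beta^2/4$. Also
$$K(d)\le(N_1-N_0+d)^+\le1-N_0-\pi_0<\beta.$$
So every admissible $d$ satisfies the inequalities in (7).

The set in (4) is nonempty exactly when $D>\min(d,0)$. Moreover $D\le1-N_1-\pi_0$, because $\rho_0^{-1}(y)\le y-\pi_0$. This gives the formula. The proof of admissibility in Lemma B.1 did not use τ, so the bound holds in every compatible model. ∎

**Proof of Proposition 1.** If $r=N_g-F_g(s)$, then $\hat N_g-\hat F_g(s)$ is within $2\varepsilon$ of $r$. Since $\hat\rho_g(r)-r$ is nondecreasing,
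$$\hat\rho_g(r-3\varepsilon)\le\rho_g(r)\le\hat\rho_g(r+3\varepsilon),\qquad 0\le r\le N_g.$$
Fix a regular kernel, and let $\tilde r_g$ be the trajectories of the shifted curves. The differences $\tilde r_1-r_1$ on $[S_1(t),1]$ and $r_0-\tilde r_0$ on $[S_0(t),1]$ are nonpositive at 1 and nondecreasing where positive. By (B), the shifts can only raise $S_1(t)$ and lower $S_0(t)$. Taking the supremum over regular kernels with the given τ completes the proof. ∎

## C Proof of Theorem 4

We reduce from Independent Set [5, 7]. Take a graph on $\{1,\dots,n\}$ with edge set $E$, and an integer $1\le k\le n$. For a set $I$ of vertices, define
$$\xi_I(\zeta)=\zeta+\sum_{j\in I}\Big(\tfrac14-\tfrac12\big|\zeta-j+\tfrac12\big|\Big)^+.$$
The $j$-th summand vanishes outside $(j-1,j)$, so $\xi_{\{i,j\}}=\max(\xi_{\{i\}},\xi_{\{j\}})$. Create the following strata.

| Stratum $g$ | Function $\xi_g$ | Length $L_g$ | Weight $\omega_g$ |
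|---|---|---|---|
| vertex $j$ | $\xi_{\{j\}}$ | $n$ | $1$ |
| edge $ij$ | $\xi_{\{i,j\}}$ | $n-0.1$ | $-1$ |
| clock | $\zeta/2$ | $n+0.1$ | $-n$ |
| first | $\zeta/2$ | $n-0.1$ | $1-k$ |
| last | $\xi_{\{1,\dots,n\}}$ | $n+0.1$ | $\lvert E\rvert+k-1$ |

The weights sum to zero. Let $\Omega=\sum_g|\omega_g|$, fix a rational $0<\gamma\le(1-|\tau|)/4$, and put
$$\lambda=\frac{\gamma}{n+1},\qquad\varepsilon=\frac{\gamma}{10(n+1)\Omega}.$$
With $t=1$, set $F_g(s)=\varepsilon L_gs$ and $A_g(s)=1-\lambda\xi_g(L_gs)$. These are valid data, because each $\xi_g$ has slope at least $1/2$ and $\lambda\ge2\varepsilon$.

Let $W$ range over the strata, with the same data for both values of $X$. Take $P(\cdot\mid x_1)$ uniform and $P(g\mid x_0)=(1+\omega_g/\Omega)P(g\mid x_1)$. The indirect effect is then a positive multiple of $\sum_g\omega_gS_g(t)$. The construction takes polynomial time.

We use the extension $\rho_g(r)=1-\lambda\xi_g(L_g-r/\varepsilon)$ for all real $r$, as permitted by the remark after Lemma A.1. In the variable $\sigma=(1-u)/\varepsilon$, put $\zeta_g=L_g-r_g/\varepsilon$. Then $\zeta_g(0)=0$ and $0\le\zeta_g'\le1$. Call $\xi_g(\zeta_g)$ the *position* of $g$, and call $g$ *finished* when $\zeta_g\ge L_g$. By (2), almost everywhere,
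$$\xi_g(\zeta_g)<\xi_{g'}(\zeta_{g'})\ \Longrightarrow\ \zeta_g'\ge\zeta_{g'}'. \tag{17}$$
Below, (B) is applied with the direction reversed.

**No independent set of size $k$.** In any compatible model, $g$ is finished at level $u$ exactly when $u\le S_g(t)$. Thus $\sum_g\omega_gS_g(t)$ is the integral over $u$ of the total finished weight. We show that this weight is never positive, using three consequences of (17) and (B).

1. If $\xi_g\le\xi_{g'}$ pointwise, then $\zeta_g\ge\zeta_{g'}$. Hence no stratum finishes before *first* or after *last*.
2. We have $\zeta_g'\le\zeta_{\rm clock}'$ almost everywhere. Indeed, a position below the clock's would increase at least as fast, so it never falls below. Where it is strictly above, use (17). Where the two are equal, their derivatives agree almost everywhere, and $\xi_g$ has slope at least $1/2$.
3. For each edge, $\zeta_{ij}\ge\zeta_i+\zeta_j-\zeta_{\rm clock}$. Where this fails, $\zeta_{ij}<\min(\zeta_i,\zeta_j)$, so the position of $ij$ is below that of $i$ or of $j$. Then $\zeta_{ij}'\ge\min(\zeta_i',\zeta_j')\ge\zeta_i'+\zeta_j'-\zeta_{\rm clock}'$, and (B) applies.

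If no stratum or every stratum is finished, the weight is zero. Otherwise *first* is finished and *last* is not. If the clock is finished, the weight is at most $n-n+1-k\le0$.

If the clock is not finished, item 3 shows that every edge between finished vertices is finished. Deleting one endpoint of each such edge leaves an independent set. So the number of finished vertices minus the number of finished edges is at most $k-1$, and the weight is again nonpositive.

**An independent set $I$ of size $k$.** Put $\sigma^*=n+0.05$, $u^*=1-\varepsilon\sigma^*$ and $u^\circ=1-\gamma/5$. We build a kernel in four stages.

On $[u^*,1]$, use a point mass at $1-\lambda\xi_I(\sigma)\le u$. The clock, *first* and the vertices of $I$ then have $\zeta_g=\sigma$. No position can exceed $\xi_I(\sigma)$, since the slope would be zero there. Every other vertex, and every edge, contains a summand with index $j\notin I$. At $\sigma=j-\frac12$ its position is at most $j-\frac12$, which forces $\zeta_g\le\sigma-\frac16$. Hence $\zeta_g(\sigma^*)\le\sigma^*-\frac16<n-0.1$. At $u^*$, therefore, $r_g<0$ for *first* and the vertices of $I$, and $r_g>0$ for all other strata. The former have total weight 1.

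On $[u^\circ,u^*)$, use $\delta_u$. Heights stay at least $\min(y_g(u^*),u^\circ)$. Since every $\pi_g<u^\circ$, the remaining strata still have $r_g(u^\circ)>0$.

On $[u^\circ-\varepsilon(n+1),u^\circ)$, use $\delta_0$. All trajectories are strictly negative at the left endpoint.

The levels used so far have total length at most γ. On the remaining levels use $\delta_{\theta u}$. At $\theta=0$ Kendall's τ is at most $-1+4\gamma$, and at $\theta=1$ it is at least $1-4\gamma$. Choose θ to obtain the prescribed value.

By Lemma A.1, some regular kernel with this τ preserves all the strict signs above. In its compatible model, $S_g(t)$ is within $\varepsilon(n+1)$ of 1 for strata of total weight 1. For the other strata it is within $\varepsilon(n+1)$ of $u^\circ$. Thus
$$\sum_g\omega_gS_g(t)\ge\frac\gamma5-\varepsilon(n+1)\Omega=\frac\gamma{10}>0.$$

A positive indirect effect is therefore possible exactly when the graph has an independent set of size $k$. The first direction did not use τ, so the instances built for $\tau=0$ also prove the unrestricted statement. ∎
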